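# Geometric Packing and Covering LPs from Static Emptiness Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Chekuri, Har-Peled and Quanrud on mixed packing and covering LPs defined by a range space. Suppose that the range space has $m$ points, $n$ ranges and a nearly linear emptiness oracle, that the side constraints have $N$ nonzeros, and that all nonzero coefficients are within a polynomial factor of one another. With high probability, our algorithm finds a $(1\pm\varepsilon)$-approximate solution or correctly reports infeasibility in $\widetilde O(N/\varepsilon+(m+n)/\varepsilon^4)$ time. The analysis of the LP iteration is deterministic, and every geometric data structure is static. In particular, the oracle need not support deletions, which answers a question of those authors.

## 1. Introduction

Many approximation algorithms for geometric covering and packing round the solution of a linear program. The constraint matrix records which of $m$ points lie in which of $n$ ranges, such as disks in the plane. It can have $mn$ nonzeros, so a near-linear time algorithm cannot write it down.

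**Solving the LP implicitly.** The usual remedy combines multiplicative weight updates (MWU) with range searching [6, 15]. Chekuri, Har-Peled and Quanrud [18] did this for LPs with weights, capacities, mixed packing and covering constraints, and arbitrary nonnegative side constraints. Their main theorem gives a nearly linear time approximation scheme when the range space has an efficient emptiness oracle with deletions. They ask whether deletions can be avoided.

**What the earlier proof needs.** The algorithm of [18] increases one variable at a time, so its weights change between consecutive geometric queries. The proof imports two theorems from [14]: the analysis of an MWU method with random weights, and a dynamic estimator for the side constraints. It makes approximate range counting [10] incremental by the method of [3]. It then handles decreasing weights by subtracting an incremental structure from a snapshot, in order to maintain a range of nearly best ratio.

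**Our contribution.** We prove the theorem without these components. The main observation is that Young's parallel algorithm [8, 13] takes $\widetilde O(\varepsilon^{-4})$ rounds, while the theorem allows $\widetilde O(\varepsilon^{-4})$ time per point. We can therefore *rebuild every geometric data structure in every round*. Within a round the queries are made against fixed weights, so there are no insertions, deletions or adaptively chosen counting queries.

The same budget lets us track the geometric constraints so precisely that the LP analysis involves no probability. Side constraints need only binary trees of partial sums. Apart from elementary probability, the proof uses three standard tail bounds.

## 2. Background and statement of the result

**Definition 2.1.** A *range space* $(P,R)$ consists of a set $P$ of $m$ points and a family $R$ of $n$ subsets of $P$. A matrix $G$ is *associated* with it if $G_{pr}=\alpha_p\beta_r$ for $p\in r$ and $G_{pr}=0$ otherwise. Such a matrix is specified by the nonnegative vectors $\alpha$ and $\beta$.

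**Definition 2.2.** The range space has a *nearly linear emptiness oracle* if every $Q\subseteq P$ can be preprocessed in expected time $\widetilde O(|Q|)$, after which one can decide whether $Q\cap r=\emptyset$, for $r\in R$, in expected time $\widetilde O(1)$. The oracle is either Las Vegas or correct on all queries with high probability.

We consider the *positive LP*

$$\text{find } x\in\mathbb R^n_{\ge0}\quad\text{s.t.}\quad Ax\le\mathbf 1,\quad A'x\le\mathbf 1,\quad Bx\ge\mathbf 1,\quad B'x\ge\mathbf 1. \tag{2.1}$$

Here $A$ and $B$ are associated with $(P,R)$, while $A'$ and $B'$ are explicit nonnegative matrices with $N$ nonzeros in total. Any of the four blocks may be absent. A *$(1\pm\varepsilon)$-approximate solution* is an $x\ge0$ that satisfies the packing constraints with right side $1+\varepsilon$ and the covering constraints with right side $1-\varepsilon$.

**Conventions.** Put $s=(m+n+N)/\varepsilon$. The notation $\widetilde O$ hides powers of $\log s$. (The MWU method used in [18] likewise depends on the logarithm of the total number of rows.) *High probability* means $1-s^{-c}$ for any desired constant $c$. Real arithmetic, $\exp$, $\ln$, floors and uniform random numbers have unit cost.

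**Fact 2.1.** The following tail bounds hold.

(a) (Hoeffding [1].) The average of $K$ independent copies of a random variable in $[-b,b]$ differs from its mean by at least $t$ with probability at most $2\exp(-Kt^2/(2b^2))$.

(b) (Chernoff.) If $S$ is a sum of $K$ independent exponential variables of rate $1$, and $0<t\le1$, then $|\ln(S/K)|>t$ with probability at most $2\exp(-Kt^2/3)$.

(c) (Freedman [2].) Suppose that a sequence of martingale differences is bounded by $\gamma$ in absolute value, and that its conditional variances always sum to at most $v$. Then some partial sum reaches $u$ in absolute value with probability at most $2\exp(-u^2/(2(v+\gamma u)))$.

### 2.1. The result

**Theorem 2.1.** *Let $(P,R)$ have a nearly linear emptiness oracle, and let $0<\varepsilon<1$. Assume, as in [18], that the nonzero coefficients of (2.1) are within a factor $\operatorname{poly}(m,n,1/\varepsilon)$ of one another. There is a randomized algorithm that, with high probability, runs in time*

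$$\widetilde O\big(N\varepsilon^{-1}+(m+n)\varepsilon^{-4}\big)$$

*and either returns a $(1\pm\varepsilon)$-approximate solution of (2.1) or correctly reports that (2.1) is infeasible.*

This implies Theorem 2.2 of [18], which also assumes deletions and has an additional term $\operatorname{rows}(B')\varepsilon^{-2}$ in the running time. It also implies their Theorem 2.1, the case in which $B$ is absent. We do not treat their separate results on continuous independent set and knapsack cover inequalities.

### 2.2. Technical ideas and related work

The individual tools are known. Our contribution is to combine them so that no dynamic range searching is needed.

Section 3 is Young's algorithm and analysis [8, 13], which build on Luby and Nisan [5], adapted to approximate values. The tree in Lemma 4.1 is standard and also appears in [18]. Lemma 4.2 uses Cohen's exponential ranks [7] in the bottom-$k$ form of Cohen and Kaplan [9]. See [10, 11] for earlier reductions of approximate range counting to simpler queries.

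Rounding a whole column with one random threshold, as in Lemma 4.3, comes from Koufogiannakis and Young [12] and is central to [14, 18]. Lemma 4.4 uses the Poisson estimator from Monte Carlo simulation [4]. Carmon et al. [16] use series expansions of the exponential in other MWU data structures.

Simpler methods are known for related problems. Chan and He [17] give one for constant-factor weighted geometric set cover. Quanrud [19] solves explicit mixed LPs in $\widetilde O(N/\varepsilon^2)$ time without data structures. Diakonikolas and Kornowski [20] solve pure packing and covering LPs with $\widetilde O(1/\varepsilon)$ matrix-vector products. These results do not give Theorem 2.1.

## 3. Batched MWU for Positive LPs

It suffices to find a $(1\pm15\varepsilon)$-approximate solution for $\varepsilon\le1/100$. An all-zero explicit row is either redundant or proves infeasibility, so assume that there is none. Stack the four blocks into one matrix $M$, which has at most $2m+N\le s/50$ rows. By scaling, assume that its nonzero entries lie in $[1/\kappa,1]$, where $\kappa=s^{O(1)}$. Set

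$$\eta=\frac{\ln s}{\varepsilon},\qquad \delta=\frac{\varepsilon}{2\eta},$$

and note that $\varepsilon\eta\ge1$.

The algorithm increases a vector $x$. The *load* of row $i$ is $z_i=(Mx)_i$. A covering row is *live* until the algorithm retires it, and packing rows are always live. For a column $j$, put

$$a_j=\sum_{i\text{ packing}}M_{ij}e^{z_i},\qquad b_j=\sum_{i\text{ live covering}}M_{ij}e^{-z_i}.$$

Over time, $a_j$ can only increase and $b_j$ can only decrease. The algorithm sees only estimates $\ell_i$, $\hat a_j$, $\hat b_j$ of $z_i$, $a_j$, $b_j$. We call them *accurate* if $|\ell_i-z_i|\le1$ for each live row, and $\hat a_j,\hat b_j$ are within a factor $e^{\varepsilon}$ of $a_j,b_j$.

```
batch-mwu
1. x_j ← ε/(4n) for all j; all rows are live; λ ← 1/s
2. while λ ≤ exp(3η)                                    // a phase
     J ← all columns
     while J ≠ ∅                                        // a round
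       (a) retire every live covering row with ℓ_i ≥ η;
           if no covering row is live, return x/η
       (b) if some packing row has ℓ_i > (1+13ε)η,
           return "infeasible"
       (c) J ← { j ∈ J : â_j < λ·b̂_j }                  // test each j
       (d) x_j ← (1+δ)·x_j for all j ∈ J                // raise each j
     λ ← exp(ε)·λ
3. return "infeasible"
```

*Figure 1: Young's parallel algorithm, run on estimates.*

**Lemma 3.1.** *As long as the estimates used are accurate, the following hold.*

*(i) Every live load is at most $(1+15\varepsilon)\eta\le2\eta$, and grows by at most $\varepsilon$ in a round.*

*(ii) Every $x_j$ is at most $2\kappa\eta$, and is raised $\widetilde O(\varepsilon^{-2})$ times.*

*(iii) There are $\widetilde O(\varepsilon^{-4})$ rounds and $\widetilde O(n\varepsilon^{-2})$ tests.*

*Proof.* Initially all loads are at most $\varepsilon/4$. After lines (a) and (b), every live load is at most $(1+13\varepsilon)\eta+1\le(1+14\varepsilon)\eta$. Line (d) adds at most $2\delta\eta=\varepsilon$ to it. This proves (i).

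A raised column has $b_j>0$, so it has an entry of at least $1/\kappa$ in a live row. By (i), $x_j\le2\kappa\eta$. Hence each column is raised at most $D=\log_{1+\delta}(8n\kappa\eta/\varepsilon)=\widetilde O(\varepsilon^{-2})$ times.

There are $O(\eta/\varepsilon)=\widetilde O(\varepsilon^{-2})$ phases. A column that is in $J$ at the start of the last round of a phase was raised in all earlier rounds of that phase. So a phase has at most $D+1$ rounds. Finally, each test either leads to a raise or discards the column for the rest of the phase. ∎

**Lemma 3.2.** *If all estimates used are accurate, then `batch-mwu` returns a $(1\pm15\varepsilon)$-approximate solution or correctly reports infeasibility.*

*Proof.* Suppose that it returns $x/\eta$. Each covering row was retired with load at least $\eta-1\ge(1-\varepsilon)\eta$, and Lemma 3.1(i) bounds the packing loads. So the output is as claimed.

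Now suppose that the LP has a solution $x^*$. We show that "infeasible" is never returned. Put

$$U=1+\sum_{i\text{ packing}}e^{z_i},\qquad W=\sum_{i\text{ live covering}}e^{-z_i}.$$

Initially $1\le U\le s$ and $W\le s$. We first claim that, while some covering row is live,

$$\lambda\le e^{3\varepsilon}\,U/W. \tag{3.1}$$

This holds initially, and $U/W$ never decreases, so we need only check the end of a phase. Each column was discarded at a moment when $a_j\ge e^{-2\varepsilon}\lambda b_j$, and this inequality persists by monotonicity. Feasibility of $x^*$ gives

$$U\ \ge\ \langle a,x^*\rangle\ \ge\ e^{-2\varepsilon}\lambda\langle b,x^*\rangle\ \ge\ e^{-2\varepsilon}\lambda W.$$

Thus (3.1) still holds after $\lambda$ is multiplied by $e^\varepsilon$.

Next, let line (d) add the vector $y$ to $x$, changing $U,W$ to $U',W'$. For $0\le t\le\varepsilon$ we have $e^t\le1+e^\varepsilon t$ and $e^{-t}\le1-e^{-\varepsilon}t$. By Lemma 3.1(i),

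$$U'\le U+e^{\varepsilon}\langle a,y\rangle,\qquad W'\le W-e^{-\varepsilon}\langle b,y\rangle.$$

Every raised column satisfies $a_j\le e^{2\varepsilon}\lambda b_j$, and hence $a_j/U\le e^{5\varepsilon}b_j/W$ by (3.1). Therefore

$$\ln\frac{U'}{U}\ \le\ e^{\varepsilon}\frac{\langle a,y\rangle}{U}\ \le\ e^{6\varepsilon}\frac{\langle b,y\rangle}{W}\ \le\ e^{7\varepsilon}\ln\frac{W}{W'}.$$

Retiring a row only lowers $W$. So $\ln U+e^{7\varepsilon}\ln W$ never increases.

At line (b), some live covering row has load below $\eta+1$, so $W\ge e^{-\eta-1}$. Using $e^{7\varepsilon}\le1+8\varepsilon$ and $1\le\ln s=\varepsilon\eta$, we get

$$\ln U\ \le\ (1+e^{7\varepsilon})\ln s+e^{7\varepsilon}(\eta+1)\ \le\ (1+12\varepsilon)\eta.$$

Every packing load is at most $\ln U$, so line (b) does not return. The last round of a phase raises no column, so these bounds on $U$ and $W$ also hold when the phase ends. By (3.1), the next value of $\lambda$ is at most $\exp(3\varepsilon+(2+12\varepsilon)\eta+1)\le e^{3\eta}$. Thus line 3 is never reached. ∎

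## 4. Fast Implementation of `batch-mwu`

We handle the four blocks separately. Fix a block $G$, with sign $\sigma=1$ for packing and $\sigma=-1$ for covering. We must estimate its live loads and its *column sums*

$$g_j=\sum_{i\text{ live}}G_{ij}e^{\sigma z_i}.$$

Adding the estimates from the two packing blocks gives $\hat a_j$, and similarly for $\hat b_j$.

A *failure* is an estimate that misses the accuracy stated below, or a wrong oracle answer. We analyze the run only up to its first failure, so Lemma 3.1 always applies. If the oracle can err, we take a majority over $O(\log s)$ independent copies. Then, with high probability, all $s^{O(1)}$ oracles that we build are correct on all $n$ ranges. Running times are expectations until Section 4.4.

### 4.1. Static range searching

**Lemma 4.1.** *A linearly ordered set $Q\subseteq P$ can be preprocessed in $\widetilde O(|Q|)$ time so that, for any $r\in R$, the points of $Q\cap r$ can be listed in order. Listing the first $k$ of them, or all if there are fewer, takes $\widetilde O(k+1)$ time. The number $k$ need not be known in advance.*

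*Proof.* Put $Q$, in order, at the leaves of a balanced binary tree. At each node build an emptiness oracle for the points below it. Traverse the tree from left to right, skipping the subtrees that miss $r$. Reaching the next point, or the end, takes $O(\log s)$ oracle queries. ∎

**Lemma 4.2.** *A set $Q\subseteq P$ with weights $\mu_p\ge0$ can be preprocessed in $\widetilde O(|Q|)$ time so that, for any fixed $r\in R$, the sum $\mu(r)=\sum_{p\in Q\cap r}\mu_p$ can be estimated within a factor $e^{\varepsilon/2}$, with high probability, in $\widetilde O(\varepsilon^{-2})$ time.*

*Proof.* Discard the points of weight zero. Give each remaining point $p$ an independent Poisson process of rate $\mu_p$. During preprocessing, draw only its first arrival time, and apply Lemma 4.1 with the points ordered by these times.

Given $r$, return $0$ if $Q\cap r$ is empty. Otherwise the processes of the points of $Q\cap r$ merge into a Poisson process of rate $\mu(r)$. Let $T$ be its $K$th arrival time, for a suitable $K=O(\varepsilon^{-2}\log s)$. Then $\mu(r)T$ is a sum of $K$ independent exponentials of rate $1$. By Fact 2.1(b), $K/T$ is the required estimate.

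To compute $T$, list the first $K$ points of $Q\cap r$, or all if there are fewer. No other point can contribute to the first $K$ arrivals. Put their arrival times in a heap. Extract the minimum $K$ times, each time drawing and inserting the next arrival of the extracted point. ∎

### 4.2. Geometric constraints

**Lemma 4.3.** *Let $G$ be associated with $(P,R)$. With high probability, one can keep every live load of $G$ within an additive error $\varepsilon/2$, and estimate every requested column sum within a factor $e^{\varepsilon}$. The total time is $\widetilde O((m+n)\varepsilon^{-4})$.*

*Proof.* **Loads.** Start with $\ell_p=0$, which has error at most $\varepsilon/4$. Let $\gamma=\varepsilon^2/(96c\,\eta\ln s)$ for a large constant $c$. In each round, apply Lemma 4.1 to the live points in decreasing order of $\alpha_p$. Process the raises of the round one at a time.

Suppose that $x_r$ is raised by $y$. The load of a point $p\in r$ grows by $d_p=\alpha_p\beta_r y$. Draw one uniform $\theta\in[0,1)$, and for every live $p\in r$ set

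$$\ell_p\leftarrow\ell_p+\gamma\lfloor d_p/\gamma+\theta\rfloor.$$

These increments are nonincreasing along the list of points in $r$, so we stop listing at the first zero.

Fix $p$. Given the past, its increment is one of the two multiples of $\gamma$ adjacent to $d_p$, and has mean $d_p$. The rounding error therefore has mean zero, absolute value at most $\gamma$, and variance at most $\gamma d_p$. While $p$ is live, the values $d_p$ sum to at most $2\eta$. Apply Fact 2.1(c) with $v=2\gamma\eta$ and $u=\varepsilon/4$. The accumulated rounding error ever reaches $\varepsilon/4$ with probability at most

$$2\exp\big(-\varepsilon^2/(96\gamma\eta)\big)=2s^{-c}.$$

A union bound over the points gives the claimed accuracy.

**Column sums.** In each round, after line (a), apply Lemma 4.2 to the live points with weights $\mu_p=\alpha_pe^{\sigma\ell_p}$, using fresh randomness. The set $J$ is already fixed at this time. The quantity $\beta_r\mu(r)$ is within a factor $e^{\varepsilon/2}$ of $g_r$, and Lemma 4.2 loses another factor $e^{\varepsilon/2}$.

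**Time.** By Lemma 3.1, the work is as follows.

- Each of the $\widetilde O(\varepsilon^{-4})$ rounds spends $\widetilde O(m)$ time rebuilding.
- Each of the $\widetilde O(n\varepsilon^{-2})$ tests costs $\widetilde O(\varepsilon^{-2})$.
- Each raise costs $\widetilde O(1)$, plus $\widetilde O(1)$ per nonzero increment. Such an increment is at least $\gamma$, and $\ell_p=O(\eta)$. So each point receives $O(\eta/\gamma)=\widetilde O(\varepsilon^{-4})$ of them. ∎

### 4.3. Side constraints

An explicit block cannot be scanned in every round. Instead, we keep its weights up to a constant factor and correct them by sampling when a column is tested.

A *sum tree* is a balanced binary tree with nonnegative numbers at the leaves and subtree sums at the other nodes. In logarithmic time, one can change a leaf or sample a leaf in proportion to its value.

**Lemma 4.4.** *Let $G$ be an explicit block. One can keep every live load of $G$ within an additive error $1$ and, with high probability, estimate every requested column sum within a factor $e^\varepsilon$. The total time is $\widetilde O(N\varepsilon^{-1}+n\varepsilon^{-4})$.*

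*Proof.* **Loads.** Keep a lazy copy $\tilde x$ of $x$, initially equal to it. Reset $\tilde x_j$ to $x_j$ whenever $x_j>(1+\frac1{2\eta})\tilde x_j$. Put $\ell=G\tilde x$. For a live row,

$$0\le z_i-\ell_i\le\frac{\ell_i}{2\eta}\le1.$$

For each live row $i$, keep a sum tree on the numbers $G_{ik}\tilde x_k$, with total $\ell_i$. For each column $j$, keep a sum tree on the numbers $G_{ij}e^{\sigma\lfloor\ell_i\rfloor}$, with value $0$ for retired rows. Call its total $S_j$. The trees have leaves only for the nonzero entries of $G$.

By Lemma 3.1(ii), each $\tilde x_j$ is reset $\widetilde O(\eta)$ times. Each $\lfloor\ell_i\rfloor$ changes at most $2\eta$ times while row $i$ is live, and the row is retired at most once. So each leaf changes $\widetilde O(1/\varepsilon)$ times, for a total cost of $\widetilde O(N/\varepsilon)$.

**Column sums.** If $S_j=0$, then $g_j=0$. Otherwise sample a row $i$ from the tree of column $j$, and put $h_i=z_i-\lfloor\ell_i\rfloor\in[0,2]$. Then

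$$g_j=S_j\cdot\mathbb E_i\big[e^{\sigma h_i}\big].$$

Given $i$, sample a column $k$ from the tree of row $i$, and put

$$Y=\ell_i-\lfloor\ell_i\rfloor+\ell_i\Big(\frac{x_k}{\tilde x_k}-1\Big).$$

Then $0\le Y\le2$. Since $k$ has probability $G_{ik}\tilde x_k/\ell_i$,

$$\mathbb E[Y\mid i]=\ell_i-\lfloor\ell_i\rfloor+\sum_kG_{ik}(x_k-\tilde x_k)=h_i.$$

Draw $q$ from the Poisson distribution with mean $2$, and draw independent copies $Y_1,\dots,Y_q$ of $Y$ for this same row $i$. Put $X=e^2\prod_{t=1}^q(\sigma Y_t/2)$. Then $|X|\le e^2$, and

$$\mathbb E[X\mid i]=e^2\sum_{q\ge0}\frac{e^{-2}2^q}{q!}\Big(\frac{\sigma h_i}{2}\Big)^q=e^{\sigma h_i}.$$

Thus $\mathbb E[X]=g_j/S_j\ge e^{-2}$. By Fact 2.1(a), the average of $O(\varepsilon^{-2}\log s)$ independent copies of $X$ is within $(1\pm\varepsilon/2)g_j/S_j$ with high probability. We return $S_j$ times this average.

Each copy takes $\widetilde O(1)$ expected time. There are $\widetilde O(n\varepsilon^{-2})$ tests, and each uses fresh randomness. ∎

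### 4.4. Assembling the algorithm

*Proof of Theorem 2.1.* The scaling in Section 3 needs the largest entry of $M$. For a geometric block, order $P$ by decreasing $\alpha_p$ and use Lemma 4.1 to find the first point of each range. This takes $\widetilde O(m+n)$ time.

Run `batch-mwu` with the estimates of Lemmas 4.3 and 4.4. To carry out lines (a) and (b), scan the geometric rows in every round, and inspect an explicit row only when its estimate changes. This is within the time bounds of the two lemmas.

Up to the first failure there are only $s^{O(1)}$ estimates, so with high probability no failure occurs. In that case the answer is correct by Lemma 3.2. The expected time until termination or the first failure is at most some $\tau=\widetilde O(N\varepsilon^{-1}+(m+n)\varepsilon^{-4})$.

Finally, interleave $O(\log s)$ independent runs and return the first answer. By Markov's inequality, each run terminates or fails within time $2\tau$ with probability at least $1/2$. So, with high probability, no run fails and some run terminates within that time. ∎

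## References

[1] W. Hoeffding. "Probability inequalities for sums of bounded random variables". *J. Amer. Statist. Assoc.* 58 (1963).

[2] D. A. Freedman. "On tail probabilities for martingales". *Ann. Probab.* 3 (1975).

[3] J. L. Bentley and J. B. Saxe. "Decomposable searching problems I: Static-to-dynamic transformation". *J. Algorithms* 1 (1980).

[4] W. Wagner. "Unbiased Monte Carlo evaluation of certain functional integrals". *J. Comput. Phys.* 71 (1987).

[5] M. Luby and N. Nisan. "A parallel approximation algorithm for positive linear programming". *STOC*, 1993.

[6] H. Brönnimann and M. T. Goodrich. "Almost optimal set covers in finite VC-dimension". *Discrete Comput. Geom.* 14 (1995).

[7] E. Cohen. "Size-estimation framework with applications to transitive closure and reachability". *J. Comput. Syst. Sci.* 55 (1997).

[8] N. E. Young. "Sequential and parallel algorithms for mixed packing and covering". *FOCS*, 2001. arXiv:cs/0205039.

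[9] E. Cohen and H. Kaplan. "Summarizing data using bottom-$k$ sketches". *PODC*, 2007.

[10] B. Aronov and S. Har-Peled. "On approximating the depth and related problems". *SIAM J. Comput.* 38 (2008).

[11] H. Kaplan, E. Ramos and M. Sharir. "Range minima queries with respect to a random permutation, and approximate range counting". *Discrete Comput. Geom.* 45 (2011).

[12] C. Koufogiannakis and N. E. Young. "A nearly linear-time PTAS for explicit fractional packing and covering linear programs". *Algorithmica* 70 (2014).

[13] N. E. Young. "Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs". arXiv:1407.3015, 2014.

[14] C. Chekuri and K. Quanrud. "Randomized MWU for positive LPs". *SODA*, 2018.

[15] P. K. Agarwal and J. Pan. "Near-linear algorithms for geometric hitting sets and set covers". *Discrete Comput. Geom.* 63 (2020). Preliminary version in *SoCG*, 2014.

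[16] Y. Carmon, Y. Jin, A. Sidford and K. Tian. "Coordinate methods for matrix games". *FOCS*, 2020. arXiv:2009.08447.

[17] T. M. Chan and Q. He. "Faster approximation algorithms for geometric set cover". *SoCG*, 2020. arXiv:2003.13420.

[18] C. Chekuri, S. Har-Peled and K. Quanrud. "Fast LP-based approximations for geometric packing and covering problems". *SODA*, 2020.

[19] K. Quanrud. "Nearly linear time approximations for mixed packing and covering problems without data structures or randomization". *SOSA*, 2020.

[20] J. Diakonikolas and G. Kornowski. "Nearly-tight oracle complexity of packing and covering linear programs". arXiv:2611.30805, 2026.
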